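# THE EXACT ALGORITHM FOR KILLED DIFFUSIONS IN HIGH DIMENSION: A SHARP DRIFT BOUND AND A LOWER BOUND ON THE COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exact Monte Carlo method of Casella and Roberts extends to diffusions in $\mathbb R^d$ with unit noise and a gradient drift $\alpha$ for which $\phi=(|\alpha|^2+\operatorname{div}\alpha)/2$ is bounded. We show that if $\phi$ is confined to a fixed interval $[l,r]$, with $l<r$ and $r>0$, then the largest possible drift is $(\sqrt{2(r-l)}+o(1))\log d$. From the extremal examples we deduce that no sampler for this class has dimension-free cost. Fix a positive bound on $|\phi|$ and a region in which Brownian motion survives until time 1 with probability at least $1/2$. Sampling the killed endpoint to total variation error $1/10$ then takes, in the worst case, at least a constant times $(\log d)^{1/4}$ evaluations of the potential and its derivatives. For rectangular regions, $O(\log^3d)$ expected evaluations suffice for an exact sample.

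*Keywords:* Exact algorithm; killed diffusion; gradient estimate; query complexity

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J60, 35B45, 68Q17

## 1. Introduction

Prices of barrier contracts on many assets are expectations over a high-dimensional diffusion that is killed on leaving a region. We study how the difficulty of simulating such a process exactly depends on the dimension.

Consider the equation

$$dY_t=\alpha(Y_t)\,dt+dW_t,\qquad Y_0=0,\quad 0\le t\le T,\tag{1}$$

where $W$ is a Brownian motion in $\mathbb R^d$ and $\alpha=\nabla A$. Let $\tau_H$ be the exit time from an open set $H\ni0$. The *killed endpoint* equals $Y_T$ if $\tau_H>T$, and a cemetery state otherwise. Our only quantitative assumption is a bound on

$$\phi=\tfrac12(|\alpha|^2+\operatorname{div}\alpha)=\frac{\Delta u}{2u},\qquad u=e^A.$$

### 1.1. Background

The exact algorithm EA1 (Beskos and Roberts (2005), Beskos *et al.* (2006)) draws an endpoint from a Gaussian law tilted by $e^A$. It then tests a Brownian bridge against a Poisson process whose rate is the oscillation of $\phi$. Casella and Roberts (2008) added exact barrier crossings. To justify the endpoint step, they proved in their Lemma 1 that in one dimension a bound on $\phi$ forces $\alpha$ to be bounded. In their Section 6 they observed that the method extends to gradient drifts and rectangles in $\mathbb R^d$.

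The Poisson rate does not involve $d$, and the crossings need no evaluation of the drift. This raises two questions. Does their Lemma 1 hold with a constant independent of $d$? Can the whole simulation be done with a number of evaluations independent of $d$?

The first question asks for a bound on $|\nabla u|/u$ for positive entire solutions of $\Delta u=2\phi u$. The classical estimates (Gilbarg and Trudinger (2001), Li and Yau (1986)) have constants that depend on $d$. The dimension-free estimate of Hamilton (1993) involves an upper bound for $u$. Sirakov and Souplet (2026) study the sharp dependence on the coefficients and the domain. We know of no earlier determination of the dependence on $d$.

The closest work is that of Khanin *et al.* (2005). They consider minimisers of a classical action with a bounded, Lipschitz, time-dependent potential. They show that the largest possible speed on a time interval of length $S$ lies between two multiples of $\log S$.

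As for the second question, Chen *et al.* (2026) and Blanchet *et al.* (2026) give multivariate rejection samplers under other hypotheses. Xun and Price (2026) prove lower bounds for samplers that receive inexact scores. In our setting all answers are exact, and a hard instance must obey the bound on $\phi$ at every point of $\mathbb R^d$.

### 1.2. New results

Both questions have negative answers. With fixed bounds on $\phi$, the drift can be of order $\log d$ and no larger, and we find the leading constant (Theorem 1). The worst-case number of evaluations needed to sample the killed endpoint grows at least like $(\log d)^{1/4}$, provided that Brownian motion survives with probability at least $1/2$ (Theorem 2). For rectangles it grows at most like $\log^3d$ (Theorem 3).

We use several ideas from elsewhere.

- The comparison of mean velocities on different time scales, and the speed profile $\log(S/t)$, come from Khanin *et al.* (2005).
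- The use of $|y|^2/d$ as a time variable goes back to Perelman; see Davey (2018).
- Our hard instances resemble the generalised random energy model of Derrida (1985). That a hidden signal can be detectable only in a narrow range of noise levels is exploited by Xun and Price (2026).
- Limiting an algorithm to one level of progress per round follows Nemirovski (1994).

Section 2 states the results. Sections 3, 4 and 5 prove them, with two constructions deferred to the appendices. Section 6 concludes.

## 2. Theoretical framework

### 2.1. The model

For $l<r$ with $r>0$, put $\lambda=r-l$ and

$$\mathcal D_d(l,r)=\{A\in C^2(\mathbb R^d):\ l\le\phi\le r\},\qquad \mathcal D_d(M)=\mathcal D_d(-M,M).$$

An algorithm knows $d,M,T$ and $H$, but not $A$. It works in *rounds*. In each round it chooses at most $d$ points, as a measurable function of its random seed and the earlier answers. It receives the values of $A$ and of all its existing derivatives at those points. Each point counts as one *evaluation*, so a lower bound on rounds is also a lower bound on evaluations.

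Throughout, $L=\log d$, and $C$ denotes an absolute constant that may change from line to line.

### 2.2. Preliminaries

Let $A\in\mathcal D_d(l,r)$. Apply Harnack's inequality and the interior gradient estimate to $u$ on unit balls (Gilbarg and Trudinger (2001, Theorems 8.20 and 3.9)). They bound $|\alpha|$ by some constant depending on $d,l,r$. Hence (1) is well posed. By Girsanov's theorem and Itô's formula, its law $\mathbb Q$ has density

$$\frac{d\mathbb Q}{d\mathbb W}(\omega)=\frac{u(\omega_T)}{u(0)}\exp\Big(-\int_0^T\phi(\omega_t)\,dt\Big)\tag{2}$$

with respect to Wiener measure $\mathbb W$. The same holds for any starting point and horizon, so

$$e^{lt}u(y)\le \mathrm E\,u(y+W_t)\le e^{rt}u(y).\tag{3}$$

### 2.3. Main results

**Theorem 1.** *Let $l<r$ and $r>0$.*

*(a) For every $d\ge1$ and every $A\in\mathcal D_d(l,r)$,*

$$\sup|\alpha|\le\sqrt{2\lambda}\,\log d+12\sqrt\lambda+2\sqrt r .$$

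*(b) For all sufficiently large $d$ there is a smooth $A\in\mathcal D_d(l,r)$ with*

$$|\alpha(0)|\ge\sqrt{2\lambda}\,(\log d-10\log\log d).$$

The choice $r=-l=1/2$ gives a purely analytic statement.

**Corollary 1.** *The best constant $K_d$ in the inequality $|\nabla u|\le K_du$, over positive $u\in C^2(\mathbb R^d)$ with $|\Delta u|\le u$, satisfies $K_d\sim\sqrt2\log d$.*

**Theorem 2.** *Let $T=1$ and $M>0$. There is $c_M>0$ such that the following holds for all sufficiently large $d$. Let $H$ be any open set with $\mathbb W(\tau_H>1)\ge1/2$. Suppose that, for every smooth $A\in\mathcal D_d(M)$, the output of an algorithm is within total variation distance $1/10$ of the killed endpoint. Then for some such $A$ the algorithm uses at least $c_M(\log d)^{1/4}$ rounds with probability at least $1/3$.*

**Theorem 3.** *Let $d\ge2$ and let $H$ be a product of open intervals. There is an algorithm that samples the killed endpoint exactly for every $A\in\mathcal D_d(M)$, using on average at most $C(1+MT\log^3d)$ evaluations of $A$ and $\phi$.*

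## 3. The size of the drift

### 3.1. The upper bound

The diffusion has a bounded density with respect to the proposal of EA1, whose mean path is a straight line. We use this to limit how much the mean path of the diffusion can bend.

*Proof of Theorem 1(a).* By translation it suffices to bound $|\alpha(0)|$. Replacing $A(y)$ by $A(y/\sqrt\lambda)$, we may assume that $\lambda=1$. Put

$$m(t)=\mathrm E\,Y_t,\qquad v(t)=\frac{m(t)}t,\qquad I(\tau)=\int_0^\tau|m'(t)-v(\tau)|^2dt .$$

The derivative $m'(t)=\mathrm E\,\alpha(Y_t)$ is continuous, so $v(0+)=\alpha(0)$. Since $I(\tau)=\int_0^\tau|m'|^2dt-|m(\tau)|^2/\tau$, we have

$$I'(\tau)=|m'(\tau)-v(\tau)|^2=\tau^2|v'(\tau)|^2.\tag{4}$$

Fix $\tau$. Let $\mathbb Z$ be the probability measure on paths over $[0,\tau]$ with $d\mathbb Z/d\mathbb W$ proportional to $u(\omega_\tau)$. By (2), $e^{-\tau}\le d\mathbb Q/d\mathbb Z\le e^\tau$. Thus the relative entropy $\mathrm{KL}(\mathbb Q\,|\,\mathbb Z)$ is at most $\tau$. It is also at most the $\chi^2$-divergence, which for $\tau\le1$ is at most $(e^\tau-1)^2\le3\tau^2$.

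Consider $\xi=\int_0^\tau(m'(t)-v(\tau))\cdot d\omega_t$. The integrand has integral zero, so under $\mathbb W$ the variable $\xi$ is independent of $\omega_\tau$. Its law under $\mathbb Z$ is therefore $N(0,I(\tau))$. Its mean under $\mathbb Q$ is $I(\tau)$. The entropy inequality $\mathrm E_{\mathbb Q}\xi\le \mathrm{KL}(\mathbb Q\,|\,\mathbb Z)+\log\mathrm E_{\mathbb Z}e^\xi$ now gives

$$I(\tau)\le2\tau\quad(\tau>0),\qquad I(\tau)\le6\tau^2\quad(\tau\le1).\tag{5}$$

For $\tau\le1$, (4), (5) and the Cauchy–Schwarz inequality give $|v(\tau)-v(\tau/2)|\le\sqrt{I(\tau)/\tau}\le\sqrt{6\tau}$. Summing over $\tau=1,\frac12,\frac14,\dots$ yields

$$|\alpha(0)-v(1)|\le8.4.$$

Integration by parts and (5) give $\int_1^dI'(t)\,dt/t\le2+2L$. Hence

$$|v(1)-v(d)|\le\int_1^d\frac{\sqrt{I'(t)}}t\,dt\le\sqrt{L(2+2L)}\le\sqrt2\,L+0.8 .$$

Finally, (2) and (3) imply

$$\mathrm E\exp\Big(\frac{|Y_\tau|^2}{4\tau}\Big)\le e^{-l\tau}\,2^{d/2}\,\frac{\mathrm E\,u(W_{2\tau})}{u(0)}\le2^{d/2}e^{(1+r)\tau}.$$

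Take $\tau=d$ and apply Jensen's inequality. This gives $|v(d)|^2\le2\log2+4+4r$, so $|v(d)|\le2.4+2\sqrt r$. Adding the three bounds completes the proof. ∎

### 3.2. An extremal example

The example is built from a function of one time variable and one space variable. Near the origin it looks like the likelihood ratio of a constant drift $s$, and far away it is constant. Write $\mathcal L=\partial_t+\frac12\partial_x^2$.

**Proposition 1.** *Let $d$ be large, let $\sqrt d\le S\le d$, and put $s=\log(S/L^4)$. There is a smooth positive function $h$ on $[0,\infty)\times\mathbb R$, with $h(0,0)=1$ and $h_x(0,0)\ge s-1$, that has the following properties.*

*(i) It is constant outside $[0,CS]\times[-CS,CS]$, and $-\frac12-\frac CL\le\mathcal Lh/h\le\frac CL$ everywhere.*

*(ii) We have $|h_x|\le CLh$ and $|h_t|+|h_{tx}|+|h_{tt}|\le CL^4h$. All derivatives of orders $0$ to $3$ are bounded by $\exp(CSL^2)$.*

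*(iii) For $t\le1$ and $|x|\le L$,*

$$-t-C/L\le\log h(t,x)-sx+s^2t/2\le C/L .$$

*(iv) Let $B$ be a one-dimensional Brownian motion. For $t\le1$ and $\frac12\le p\le2$,*

$$\mathrm E\,h(t,B_t)^p\le C\exp(p(p-1)s^2t/2).$$

*If $p\le1$, the right-hand side also bounds $\mathrm E\,h(t',B_{t'})^p$ for every $t'\ge t$.*

*Proof.* See Appendix A.

For a unit vector $e$, put $V(y)=h(t,x)$ with $t=|y|^2/d$ and $x=e\cdot y$. The chain rule, with (i) and (ii), gives

$$\frac{\Delta V}{2V}=\frac{\mathcal Lh}h+\frac2d\,\frac{xh_{tx}+th_{tt}}h=\frac{\mathcal Lh}h+O\Big(\frac{SL^4}d\Big).\tag{6}$$

*Proof of Theorem 1(b).* Take $S=d/L^5$. For some absolute constant $C_0$,

$$-\frac12-\frac{C_0}L\le\frac{\Delta V}{2V}\le\frac{C_0}L,\qquad|\nabla\log V(0)|\ge L-9\log L-1 .$$

Define $c>0$ and $\beta$ by $c^2=\lambda/(\frac12+2C_0/L)$ and $\beta^2/2=r-c^2C_0/L$. The last quantity is positive for large $d$. The function

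$$A(y,y')=\log V(cy)+\beta y',\qquad (y,y')\in\mathbb R^d\times\mathbb R,$$

belongs to $\mathcal D_{d+1}(l,r)$. Its gradient at the origin has norm at least $\sqrt{2\lambda}\,(L-9\log L-C)$. ∎

## 4. A lower bound on the cost

We attach copies of the example to the nodes of a tree. The diffusion passes through every level of the tree in one unit of time, but an algorithm can uncover only one level per round. In this section $d$ is sufficiently large in terms of $M$.

### 4.1. General setting

Apply Proposition 1 with $S=\sqrt d$, so that $L/3\le s\le L$. Set

$$c_0=\frac{\min(M,1)}{100},\qquad n=\big\lfloor(10^{-6}c_0L)^{1/4}\big\rfloor,\qquad c=\sqrt{c_0/n},\qquad\sigma=cs,$$

$$t_i=\frac i{2n},\qquad J_i=\lceil e^{\sigma^2t_i/2}\rceil,\qquad\varepsilon=\frac1L,\qquad\delta=d^{-10},\qquad\eta=d^{-1/6}.$$

For a unit vector $e$ let $U_e(y)=h(c^2|y|^2/d,\ c\,e\cdot y)$. This function is constant for $|y|\ge d^{4/5}$. By (6) it satisfies $|\Delta U_e|\le2c^2U_e$.

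Suppose that $e$ is uniform on the sphere and $|y|^2=dt>0$. Then $x=e\cdot y$ has density proportional to $(1-x^2/(dt))_+^{(d-3)/2}$. The ratio of this density to the $N(0,t)$ density is at most $C$, and it is $1+O(L^4/d)$ for $|x|\le L\sqrt t$. Proposition 1(iv) therefore gives

$$\mathrm E\,U_e(y)^p\le C\exp(p(p-1)\sigma^2t/2),\qquad 0\le t\le1,\quad \tfrac12\le p\le2.\tag{7}$$

If $p\le1$, then (7) holds whenever $|y|^2\ge dt$. In particular $\mathrm E\,U_e(y)\le C$ for all $y$.

Fix a smooth concave function $R_1$ on $[0,\infty)$ with $R_1(w)=w$ for $w\le1$ and $R_1(w)=2$ for $w\ge3$. Define

$$R(w)=\delta R_1(w/\delta),\qquad\Theta(w)=w-R(w).\tag{8}$$

Then $\Theta$ vanishes on $[0,\delta]$, $0\le\Theta'\le1$, and $w-2\delta\le\Theta(w)\le w$.

Take a rooted tree of depth $n$ in which each node of depth $i-1$ has $J_i$ children. It has at most $e^{L^2}$ nodes. Give each node $\mu$ other than the root an independent uniform direction $e_\mu$. We define functions $u_\mu$ and $w_\mu$, and the property of being *good*, from the leaves upwards.

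A leaf $\mu$ is good and has $u_\mu=1$. For a node $\nu$ of depth $i-1$ with children $\mu$, set

$$w_\mu=\frac{U_{e_\mu}u_\mu}{J_i},\qquad b_i=J_i\,\mathrm E\big[R(w_\mu)\mathbf 1_{\{\mu\text{ good}\}}\big],\qquad u_\nu=\varepsilon+b_i+\sum_\mu\Theta(w_\mu).\tag{9}$$

Thus small contributions of the children are removed and replaced by their deterministic mean $b_i$. The resulting error is

$$F_\nu=b_i-\sum_\mu R(w_\mu)\mathbf 1_{\{\mu\text{ good}\}}.$$

The node $\nu$ is good if three conditions hold:

- all its children are good;
- $|F_\nu|+|\Delta F_\nu|\le1/d$ on $\mathbb R^d$;
- unless $\nu$ is the root, $|e_\nu\cdot e_\mu|\le\eta$ for every strict descendant $\mu$.

By induction, goodness is invariant under a common rotation of the directions, and each $b_i$ is radial. All these functions are smooth, and constant for $|y|\ge d^{4/5}$. The hard instance is $A=\log u$, where $u$ is the function at the root.

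In (9), $U_{e_\mu}$ and $u_\mu$ are independent. Hence $\mathrm E\,u_\nu\le\varepsilon+J_i\mathrm E\,w_\mu\le1+C\,\mathrm E\,u_\mu$, and at every point

$$\mathrm E\,u_\nu,\ \ J_i\,\mathrm E\,w_\mu\ \le\ C^n=d^{o(1)}.\tag{10}$$

### 4.2. The instance belongs to the class

**Lemma 1.** *The root is good with probability at least $1-e^{-\sqrt d}$. When it is good, $|\phi|\le3c_0/2\le M$ and*

$$u\ \ge\ \sum_{(\mu_1,\dots,\mu_n)}\ \prod_{i=1}^n\frac{U_{e_{\mu_i}}}{J_i},\tag{11}$$

*where the sum runs over the paths from the root to the leaves.*

*Proof.* For a set $E$ of unit vectors, let $\mathcal K(E)$ be the convex hull of $\pm E$ and the centred ball of radius $\eta$. By Proposition 1(ii),

$$\nabla U_e=c\,h_x\,e+2c^2h_t\,y/d\ \in\ (L^2-1)\,U_e\,\mathcal K(\{e\}).$$

Let $E_\nu$ be the set of directions of the strict descendants of $\nu$. We claim that a good node $\nu$ at height $j$ above the leaves satisfies

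$$|\Delta u_\nu|\le3jc^2u_\nu,\qquad\nabla u_\nu\in jL^2u_\nu\,\mathcal K(E_\nu).\tag{12}$$

This is clear for $j=0$. Assume it at height $j-1$, and let $\mu$ be a good child of $\nu$. The inner product of a vector in $\mathcal K(\{e_\mu\})$ with a vector in $\mathcal K(E_\mu)$ is at most $\eta$ in absolute value, as one checks on the generating sets. Therefore

$$|\Delta w_\mu|\le\big(2c^2+3(j-1)c^2+2L^5\eta\big)w_\mu\le3jc^2w_\mu,\qquad\nabla w_\mu\in(jL^2-1)\,w_\mu\,\mathcal K(E_\nu).$$

In particular $|\nabla w_\mu|\le L^3w_\mu$. By (8), the function $X_\mu=R(w_\mu)\mathbf 1_{\{\mu\text{ good}\}}$ always satisfies

$$|X_\mu|+|\Delta X_\mu|\le CL^6\min(w_\mu,\delta).\tag{13}$$

With (10), this gives $|\Delta b_i|\le d^{o(1)}$. Since $b_i$ is radial, the divergence theorem gives $|\nabla b_i(y)|\le(|y|/d)\sup|\Delta b_i|$. As $b_i$ is constant for $|y|\ge d^{4/5}$, we get $|\nabla b_i|\le\eta\varepsilon\le\eta u_\nu$ everywhere.

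If $\nu$ is good, then

$$u_\nu=\varepsilon+F_\nu+\sum_\mu w_\mu\ \ge\ \frac\varepsilon2+\sum_\mu w_\mu .\tag{14}$$

It follows that $|\Delta u_\nu|\le1/d+3jc^2\sum w_\mu\le3jc^2u_\nu$. The second part of (12) follows from (14) and $\nabla u_\nu=\nabla b_i+\sum\Theta'(w_\mu)\nabla w_\mu$. This proves the claim. At the root, (12) gives the bound on $\phi$, and iterating (14) gives (11).

It remains to bound the probability. At a fixed point, $F_\nu$ and $\Delta F_\nu$ are sums of independent centred variables. By (13) and (10), the summands are bounded by $CL^6\delta$, and their variances add up to at most $d^{-9}$. By Bernstein's inequality, each sum exceeds $1/(4d)$ in absolute value with probability at most $\exp(-d^6)$.

Let $N_j\ge1$ be the best common bound for the partial derivatives of orders 0 to 3 of $u_\nu$ and $F_\nu$ at height $j$, over all choices of directions, with $N_0=1$. The corresponding derivatives of $U_e$ are at most $e^d$. The chain rule in (9) gives $N_j\le e^{4d}N_{j-1}^3$, so $\log N_j\le2\cdot3^nd\le d^2/2$. Thus $F_\nu$ and $\Delta F_\nu$ are Lipschitz with constant $\exp(d^2)$.

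The ball of radius $d$ has a net of mesh $\exp(-2d^2)$ with at most $\exp(Cd^3)$ points. Taking a union bound over the net and the nodes, the second condition for goodness fails somewhere with probability at most $\exp(-d^5)$. For each pair of distinct nodes, $\mathrm P(|e_\nu\cdot e_\mu|>\eta)\le2\exp(-d\eta^2/2)$. A union bound over the at most $e^{2L^2}$ pairs completes the proof. ∎

### 4.3. The diffusion reaches the leaves

Call a node $\mu$ *active* at $y$ if $w_\mu(y)\ge\delta$. Call it *visible* at $y$ if it is active and so are all its ancestors other than the root. Let $\mathcal G$ be the random set of points at which some leaf is visible.

**Lemma 2.** *If $\mathbb W(\tau_H>1)\ge1/2$, then, averaging over the directions,*

$$\mathrm E\big[\mathbf 1_{\{\text{root good}\}}\,\mathbb Q(\tau_H>1,\ \omega_1\in\mathcal G)\big]\ge0.48 .$$

*Proof.* Fix $y$ such that $t=|y|^2/d$ lies in $[0.99,1.01]$. Let $Z_\mu$ be the indicator of the event $|e_\mu\cdot y-\sigma t|\le\sigma/10$. On this event, Proposition 1(iii) gives $J_n\le U_{e_\mu}(y)\le e^{\sigma^2}$. Since $u_\mu\ge\varepsilon$, the node $\mu$ is then active. Proposition 1(iii) and the density comparison preceding (7) also give

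$$\mathrm E[U_{e_\mu}(y)Z_\mu]\ \ge\ e^{-2c^2-C/L}\,\mathrm P(|B_t|\le\sigma/10)\ \ge\ e^{-2c^2-C'/L},$$

where $C'$ is another absolute constant.

Let $\Sigma(y)$ be the right-hand side of (11) with each $U_{e_\mu}$ replaced by $U_{e_\mu}Z_\mu$. If the root is good, then $u(y)\mathbf 1_{\mathcal G}(y)\ge\Sigma(y)$. By independence, $\mathrm E\,\Sigma(y)\ge e^{-2c_0}-o(1)$. Also $\Sigma(y)\le e^{n\sigma^2}\le e^{L^2}$, so by Lemma 1 the event that the root is not good contributes $o(1)$ to this mean. These estimates are uniform in $y$.

At the origin every $U_e$ equals 1, so (9) gives $u(0)\le1+n\varepsilon=1+o(1)$. Under $\mathbb W$, $|\omega_1|^2/d$ lies in $[0.99,1.01]$ with probability $1-o(1)$. By (2) and Fubini's theorem, the expectation in the lemma is at least

$$\tfrac12e^{-3c_0/2-2c_0}-o(1)\ \ge\ \tfrac12e^{-0.035}-o(1).$$

This exceeds $0.48$ for large $d$. ∎

### 4.4. An algorithm advances one level per round

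Put $\gamma=1/(8n)$ and $\rho=\exp(-\gamma^2\sigma^2/2)$. Our choice of $n$ ensures that

$$\rho\le\exp\Big(-\frac{c_0L^2}{1152\,n^3}\Big)\le d^{-800n}.\tag{15}$$

**Lemma 3.** *Fix $y\in\mathbb R^d$ and a node $\mu$ of depth $i$, where $1\le i<n$. Then*

$$\mathrm P(\mu\text{ is active at }y)\le\frac{d^{11}}{J_i},\qquad \mathrm P(\mu\text{ and one of its children are active at }y)\le\frac{d^{34}\rho}{J_i}.$$

*Proof.* The first bound follows from Markov's inequality and (10). For the second, put $t=|y|^2/d$ and $t_*=t_i+2\gamma=t_{i+1}-2\gamma$. All functions below are evaluated at $y$.

Suppose that $t\ge t_*$. In this case $\mu$ itself is unlikely to be active. Markov's inequality for $w_\mu^{1-\gamma}$, with (7) and (10), gives

$$J_i\,\mathrm P(w_\mu\ge\delta)\le d^{11}J_i^{\gamma}\,\mathrm E\,U_e^{1-\gamma}\le Cd^{11}\exp\Big(\frac{\gamma\sigma^2}2\big(t_i-(1-\gamma)t_*\big)\Big)\le Cd^{11}\rho .$$

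Suppose instead that $t<t_*$. Let $a_k=\mathrm E\,u_\nu^{1+\gamma}$ for a node $\nu$ of depth $k$. For $k>i$ we have $(1+\gamma)t-t_k\le-\gamma$, so (7) gives

$$J_k\,\mathrm E\,w_\nu^{1+\gamma}=J_k^{-\gamma}a_k\,\mathrm E\,U_e^{1+\gamma}\le C\rho\,a_k.\tag{16}$$

For independent nonnegative variables $X_j$ with sum $X$,

$$\mathrm E X^{1+\gamma}\le\sum_j\mathrm E\big[X_j\big(X_j^\gamma+(X-X_j)^\gamma\big)\big]\le\sum_j\mathrm EX_j^{1+\gamma}+(\mathrm EX)^{1+\gamma}.$$

Applying this to (9) yields $a_{k-1}\le2d^2+C\rho a_k$ for $k>i$. Since $a_n=1$, we obtain $a_{i+1}\le4d^2$.

For a child $\nu$ of $\mu$, the variable $u_\mu-\Theta(w_\nu)$ is independent of $w_\nu$ and has mean at most $d$. By (16),

$$\mathrm E[u_\mu;\ \text{some child is active}]\le J_{i+1}\mathrm E[(w_\nu+d)\mathbf 1_{\{w_\nu\ge\delta\}}]\le2d\,\delta^{-2}J_{i+1}\mathrm E\,w_\nu^{1+\gamma}\le Cd^{23}\rho .$$

The indicator that $\mu$ is active is at most $U_{e_\mu}u_\mu/(\delta J_i)$. The factor $U_{e_\mu}$ is independent of the descendants and has mean at most $C$. So the required probability is at most $Cd^{33}\rho/J_i$. ∎

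We regard the rules of an algorithm as defined for every smooth $A$, extending them arbitrarily if necessary.

**Lemma 4.** *If an algorithm is run on $A=\log u$ for at most $n-1$ rounds, the probability that it queries a point of $\mathcal G$ is at most $d^{-700n}$.*

*Proof.* To *prune* a node $\mu$ is to delete the term $\Theta(w_\mu)$ from (9) and recompute the functions of its ancestors, keeping the $b_i$ fixed. Pruning can only decrease these functions.

Suppose that $\mu$ is not visible at $y$. Then $\mu$, or one of its ancestors, has $w<\delta$ near $y$. That node contributes nothing near $y$, either before or after pruning. Hence pruning $\mu$ changes neither $u$ near $y$ nor the set of nodes visible at $y$.

Now suppose that a leaf becomes visible. Along its path $\mu_1,\dots,\mu_n$, the rounds in which the nodes first become visible are nondecreasing. There are at most $n-1$ rounds, so two consecutive nodes share a round. Let $\mu_m,\mu_{m+1}$ be the first such pair. There are then queries $k_1,\dots,k_m$, in strictly increasing rounds, such that:

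- $\mu_i$ is visible at query $k_i$ and is not visible in any earlier round;
- some child of $\mu_m$ is active at query $k_m$.

We bound the probability of this event for fixed $m$, fixed $\mu_1,\dots,\mu_m$ and fixed labels $k_1,\dots,k_m$. A label specifies a round and a position within it.

Let $\mathcal F_i$ be generated by the seed and by all directions except those of $\mu_i$ and its descendants. These $\sigma$-algebras increase with $i$. Let $y_i$ be query $k_i$ in the run with $\mu_i$ pruned, or $0$ if there is no such query. Then $y_i$ is $\mathcal F_i$-measurable. On our event it equals the true query $k_i$, because the two runs receive the same answers in all earlier rounds.

For $i<m$, let $\mathcal E_i$ be the event that $\mu_i$ is active at $y_i$ when $\mu_{i+1}$ is pruned. Let $\mathcal E_m$ be the event that $\mu_m$ and one of its children are active at $y_m$ in the full tree. Our event implies every $\mathcal E_i$, because for $i<m$ the node $\mu_{i+1}$ is not visible at $y_i$. Moreover, $\mathcal E_i\in\mathcal F_{i+1}$ for $i<m$. Lemma 3 and the monotonicity of pruning give

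$$\mathrm P(\mathcal E_i\mid\mathcal F_i)\le d^{11}/J_i\quad(i<m),\qquad\mathrm P(\mathcal E_m\mid\mathcal F_m)\le d^{34}\rho/J_m .$$

Multiply these bounds. Then sum over the $J_1\cdots J_m$ paths, the at most $(nd)^m$ choices of labels, and $m<n$. The total is at most $d^{13n+35}\rho$, and (15) finishes the proof. ∎

*Proof of Theorem 2.* Run the algorithm on the random instance. By Lemma 1, the instance lies in $\mathcal D_d(M)$ when the root is good. By Lemma 2 and the assumed accuracy, with probability at least $0.38$ the root is good and the output lies in $\mathcal G$.

Now stop the algorithm after $n-2$ rounds and treat its output, if there is one, as a query in one further round. By Lemma 4, the probability that the algorithm has finished by then with an output in $\mathcal G$ is $o(1)$. Hence, with probability at least $0.37$, the root is good and at least $n-1$ rounds are used. For some fixed directions with a good root, the algorithm therefore uses at least $n-1$ rounds with probability at least $1/3$. ∎

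## 5. An exact algorithm

Theorem 1(a) reduces the endpoint step of EA1 to sampling a Gaussian law tilted by a Lipschitz function. That problem is the subject of the preprint *The dimension-free query complexity of exact Gaussian tilting* (2026), which also searches along a Gaussian smoothing path. For completeness we prove a weak version that suffices here, and we claim no novelty for it.

**Proposition 2.** *Let $d\ge8$, let $\ell=(1000L)^{-1/2}$, and let $\xi$ be standard Gaussian in $\mathbb R^d$. Suppose that $F$ is $\ell$-Lipschitz, $F(0)=0$, and $|\log\mathrm E\,e^{F(\xi)}|\le1/2$. Then the law with density proportional to $e^{F(y)-|y|^2/2}$ can be sampled exactly with at most $C$ evaluations of $F$ on average.*

*Proof.* See Appendix B.

By adding idle coordinates we may assume that $d\ge8$. By Theorem 1(a), every $A\in\mathcal D_d(M)$ is Lipschitz with constant $\Lambda=\sqrt M(2L+19)$. Divide $[0,T]$ into $\lceil T\Lambda^2/\ell^2\rceil$ intervals of equal length $\tau$.

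**Algorithm 1.** (Killed endpoint in a rectangle.)

1. *From the current position $y$, propose the endpoint $y+\sqrt\tau\,\zeta$. Draw $\zeta$ by Proposition 2 with $F(z)=A(y+\sqrt\tau z)-A(y)$.*
2. *Sample the Brownian bridge $\omega$ to this endpoint at the times of a Poisson process of rate $2M$. At each such time $t$, reject with probability $(\phi(\omega_t)+M)/(2M)$. On rejection, return to 1.*
3. *Repeat 1–2 on successive intervals, and join the accepted skeletons.*
4. *Decide survival between consecutive skeleton points, coordinate by coordinate, as in Casella and Roberts (2008, Section 3.2). Output the killed endpoint.*

*Proof of Theorem 3.* We have $\Lambda\sqrt\tau\le\ell$ and $M\tau\le1/2$, so by (3) Proposition 2 applies. Steps 1 and 2 are EA1 on one interval, and the acceptance probability is at least $e^{-2M\tau}\ge e^{-1}$. Each interval therefore costs at most $C$ evaluations on average.

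Given the skeleton, the path consists of independent Brownian bridges with independent coordinates. Thus step 4 is exact, and it uses no evaluation. The number of intervals is at most $1+CMTL^3$. ∎

## 6. Conclusions

A bound on $\phi$ controls the drift in every dimension, with a loss of exactly order $\log d$. This also limits the truncation of the drift used by Casella and Roberts (2008, Section 4.1). If a drift given on $H$ is continued to a member of $\mathcal D_d(M)$, then necessarily $M\ge\sup_H|\alpha|^2/(2\log d+19)^2$.

Fix $M$, take $T=1$, and consider rectangles with Brownian survival probability at least $1/2$. The optimal expected number of evaluations then lies between constant multiples of $(\log d)^{1/4}$ and $\log^3d$. We have not determined the exponent. Using a dimension-free sampler for 1-Lipschitz tilts in step 1 of Algorithm 1 would lower the exponent 3 to 2.

Theorem 2 is asymptotic, and its constants are too small to matter in practice. It concerns sampling the killed endpoint, and gives no lower bound for estimating a single prescribed expectation.

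## Appendix A. The one-dimensional profile (proof of Proposition 1)

Let $\varepsilon=1/L$, $\delta=d^{-10}$ and $t_0=L^4$, and let $\Theta$ be as in (8).

*Step 1: a concave function.* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1-\frac32\varepsilon,\frac12\varepsilon]$, vanishes outside $[-1-2\varepsilon,\varepsilon]$, and has $|\chi'|\le C/\varepsilon$. Put

$$\kappa(q)=\chi(q)\,\varepsilon+(1-\chi(q))(1+1/q).$$

Then $\kappa$ is smooth, $\kappa\ge\varepsilon$ and $|\kappa'|\le C\varepsilon^{-2}$. Also $\kappa\le1$ for $q\le0$. Define $\psi$ by

$$\psi'(q)=1+q-q\kappa(q)=\chi(q)\big(1+(1-\varepsilon)q\big),\qquad\max\psi=-\varepsilon .$$

Since $\int|\psi'|\le\frac12+C\varepsilon$, we have $-\frac12-C\varepsilon\le\psi\le-\varepsilon$.

The map $q\mapsto z=-\int_0^q\kappa$ is a decreasing bijection of $\mathbb R$. Regarding $q$ as a function of $z$, set $K(z)=\psi(q)-q-q^2/2$. Differentiation gives

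$$K'=q,\qquad K''=-1/\kappa\in[-1/\varepsilon,0),\qquad|K'''|\le C\varepsilon^{-5},\qquad K\le K(0)\le-\varepsilon .$$

We also have

$$z+q=\int_0^q(1-\kappa)\le1-\log(1+|q|).\tag{17}$$

Indeed, the integral is at most $\varepsilon$ on $[-1-2\varepsilon,\varepsilon]$. It is at most $\varepsilon-\log(q/\varepsilon)$ to the right of this interval, and at most $-\log(|q|/(1+2\varepsilon))$ to the left.

*Step 2: a supersolution.* For $t\ge t_0$ and $x\in\mathbb R$, put $z=x/t-\log(S/t)$ and

$$a(t,x)=\frac{x^2}{2t}-\frac12\log t+tK(z),\qquad g=e^a,\qquad\theta=\frac xt+q .$$

Using $z_x=1/t$ and $z_t=(1+q-\theta)/t$, we find

$$a_x=\theta,\qquad a_{xx}=\frac{1+K''}t,\qquad a_t=\psi(q)-\frac{\theta^2}2-\frac1{2t}.\tag{18}$$

Consequently

$$\frac{\mathcal Lg}g=\psi(q)+\frac{K''}{2t}\in\big[-\tfrac12-C\varepsilon,\ 0\big].\tag{19}$$

The function $\psi'$ is bounded and vanishes for $|q|>2$. Differentiating (18) therefore gives

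$$|a_{xx}|\le\frac C{L^3},\qquad|a_{tx}|\le\frac{C(1+|\theta|)}{L^3},\qquad|a_{tt}|\le\frac{C(1+\theta^2)}{L^3}.\tag{20}$$

*Step 3: truncation.* Let $\Omega=\{(t,x):t\ge t_0,\ x\ge0,\ g\ge\delta\}$. Note that $\log\delta>-\varepsilon t$, and that

$$a=t\big(\theta^2/2-q(\theta+1)+\psi(q)\big)-\tfrac12\log t .\tag{21}$$

On $\Omega$ we thus have $\theta^2/2\ge q(\theta+1)$ and $q\le\theta$. If $\theta<-1$, these give $\theta^2/2\ge\theta(\theta+1)$. Hence $\theta\ge-2$ throughout $\Omega$.

Since $\theta=\log(S/t)+z+q$, inequality (17) says that $t(1+|q|)\le Se^{1-\theta}$. It follows that on $\Omega$

$$-2\le\theta\le1+L,\qquad t(1+|q|)\le e^3S,\qquad x\le t\log(eS/t)+t|q|\le(1+e^3)S.\tag{22}$$

Moreover $a(t,0)\le-\varepsilon t$, so $\Omega$ does not meet the line $x=0$.

Define $G=1+\Theta(g)$ for $x>0$ and $G=1$ for $x\le0$. Then $G$ is smooth and equals 1 off $\Omega$. It satisfies $G\le1+g$ everywhere and $G\ge g$ for $x>0$. Put $x_0=st_0$ and

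$$h(t,x)=\frac{G(t_0+t,\ x_0+x)}{G(t_0,x_0)} .$$

On $\Omega$ we have $\mathcal LG=\Theta'(g)\mathcal Lg+\frac12\Theta''(g)g^2\theta^2$. Here $0\le g\Theta'(g)\le G$ and $0\le g^2\Theta''(g)\le C\delta$. Property (i) now follows from (19) and (22). The relative bounds in (ii) follow in the same way from (18), (20) and (22).

By (21) and (22), $a\le CSL^2$ on $\Omega$. The derivatives of $a$ of order at most 3 are bounded there by a fixed power of $d$. This gives the last assertion of (ii).

*Step 4: behaviour near the origin.* At $(t_0,x_0)$ we have $z=q=0$ and $\theta=s$. By (21), $a_0:=a(t_0,x_0)\ge L^5$. Hence $h_x(0,0)\ge s/(1+e^{-a_0})\ge s-1$.

Put $\tilde g(t,x)=e^{-a_0}g(t_0+t,x_0+x)$. By (20) and Gronwall's inequality, $|\theta(t_0+t,x_0)-s|\le C/L^2$ for $t\le1$. Integrate (18) in $t$, and then apply Taylor's formula in $x$. For $t\le1$ and all $x$, this gives

$$\log\tilde g(t,x)=sx-\frac{s^2t}2-\vartheta t+O\Big(\frac{L^2+x^2}{L^3}\Big),\qquad\vartheta=\vartheta(t)\in[0,1].\tag{23}$$

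We have $h\le e^{-a_0}+\tilde g$ everywhere, and $h\ge\tilde g/(1+e^{-a_0})$ for $|x|\le L$. Together with (23), this proves (iii).

For $t\le1$ and $\frac12\le p\le2$, (23) and a Gaussian change of mean give

$$\mathrm E\,\tilde g(t,B_t)^p\le e^{p(p-1)s^2t/2}\,\mathrm E\exp\Big(C\,\frac{L^2+(B_t+pst)^2}{L^3}\Big)\le Ce^{p(p-1)s^2t/2}.$$

By (19), $\tilde g(t,B_t)$ is a nonnegative supermartingale, and so is its $p$th power when $p\le1$. Finally, $h^p\le2(e^{-pa_0}+\tilde g^p)$ and $e^{-pa_0}\le e^{p(p-1)s^2t/2}$. This proves (iv). ∎

## Appendix B. The tilted Gaussian law (proof of Proposition 2)

We use two known results.

- *Gaussian concentration.* If $f$ is $\ell$-Lipschitz, then $\mathrm P(f(\xi)-\mathrm Ef(\xi)\ge x)\le\exp(-x^2/(2\ell^2))$ for $x\ge0$.
- *The linear Bernoulli factory* (Huber (2016, Theorem 1)). If $K>1$ and $Kp\le1-\epsilon$, with $K$ and $\epsilon>0$ known, then a coin of probability $Kp$ can be simulated from at most $9.5K/\epsilon$ tosses of a $p$-coin on average.

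Let $\mathsf n$ be the standard Gaussian density. We give three procedures, each of which returns a point or fails. Each returns points with sub-probability density $e^{F-4}\mathsf n$ restricted to one part of a partition of $\mathbb R^d$. Choosing among them uniformly, and repeating until one succeeds, gives an exact sample after at most $C$ attempts on average.

On $\{|y|\le d,\ F\le4\}$, use rejection from $\mathsf n$. On $\{|y|>d\}$, use rejection from $N(0,2I)$. The acceptance probability $2^{d/2}e^{F(y)-4-|y|^2/4}$ is at most 1 there.

The remaining part is the union of the sets

$$E_j=\{|y|\le d,\ j<F(y)\le2j\},\qquad j=4,8,16,\dots$$

Let $w$ be standard Gaussian, and let $\beta$ be independent and uniform on $[0,\pi/2]$. Given these, let $y$ and $y'$ be independent copies of $w\cos\beta+\xi\sin\beta$. Define

$$Z_j(y)=\mathrm P\big(j/4<F(w)\le j/2,\ F(y')\le j/2\ \big|\ y\big).$$

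The point $y$ is standard Gaussian and independent of $\beta$. Given $(y,\beta)$, the point $w$ is distributed as $y\cos\beta+\xi\sin\beta$. So a $Z_j(y)$-coin costs two evaluations.

We claim that $Z_j\ge z_0:=1/(32d)$ on $E_j$. The function $f(\beta)=\mathrm EF(y\cos\beta+\xi\sin\beta)$ is $2d$-Lipschitz. It has $f(0)>j$ and, by Jensen's inequality, $f(\pi/2)\le1/2$. Let $\beta_*$ be the last angle at which $f=3j/8$, so that $\beta_*\le\pi/2-1/(2d)$.

For $\beta\in[\beta_*,\beta_*+1/(8d)]$, the conditional mean of $F(w)$ lies in $[3j/8-1/4,\ 3j/8]$. The conditional mean of $F(y')$ is $f(\arccos(\cos^2\beta))\le3j/8$. By concentration, the event defining $Z_j$ has conditional probability at least $1/2$ for these $\beta$. This proves the claim.

A coin of probability $z_0/(2Z_j(y))$ can now be made with $Cd^2$ evaluations on average. Apply the factory with $K=1/(1-z_0/2)$ to a $(1-Z_j)$-coin, and take the complement. This gives a coin of probability $(Z_j-z_0/2)/(1-z_0/2)$ at mean cost $Cd$. Repeat the following until a value is output: output 1 with probability $z_0/2$; otherwise toss this coin, and output 0 on heads. Each repetition stops with probability $Z_j\ge z_0$.

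The third procedure draws $w$, and fails unless $j/4<F(w)\le j/2$ for one of our values of $j$. A *trial* at $w$ draws $(\beta,y,y')$. It succeeds if $y\in E_j$, $F(y')\le j/2$, and a coin of probability $e^{F(y)-2j}z_0/(2Z_j(y))$ shows heads. Success requires $F(y)-F(y')>j/2$, so its probability $p(w)$ is at most $\exp(-j^2/(16\ell^2))$.

With $K_j=2e^{2j-4}/z_0$, we therefore have $K_jp(w)\le1/2$. Run the factory with constant $K_j$ on independent trials. It can return heads only after a successful trial, because it returns tails almost surely when $p=0$. On heads, return the point $y$ of the first successful trial.

Given $w$ and the outcomes of the trials, this point has the law of $y$ conditional on success. Integrating over $w$, the sub-probability density returned on $E_j$ is

$$K_j\,\mathsf n(y)\,Z_j(y)\,\frac{e^{F(y)-2j}z_0}{2Z_j(y)}=e^{F(y)-4}\mathsf n(y).$$

By Wald's identity, the mean cost at level $j$ is at most $Ce^{2j}d^3$. That level is entered with probability at most $\exp(-j^2/(128\ell^2))\le d^{-7j^2}$. The total mean cost is therefore at most $C$. ∎

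## References

BESKOS, A. AND ROBERTS, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Prob.* **15**, 2422–2444.

BESKOS, A., PAPASPILIOPOULOS, O. AND ROBERTS, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12**, 1077–1098.

BLANCHET, J., JIN, J. AND LIU, H. (2026). Exact simulation of multivariate diffusions and bridges. Preprint, arXiv:2610.11330.

CASELLA, B. AND ROBERTS, G. O. (2008). Exact Monte Carlo simulation of killed diffusions. *Adv. Appl. Prob.* **40**, 273–291.

CHEN, F., CHEWI, S., RAKHLIN, A. AND ZHANG, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. Preprint, arXiv:2608.05022.

DAVEY, B. (2018). Parabolic theory as a high-dimensional limit of elliptic theory. *Arch. Rational Mech. Anal.* **228**, 159–196.

DERRIDA, B. (1985). A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46**, 401–407.

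*The dimension-free query complexity of exact Gaussian tilting* (2026). Preprint, arXiv:2612.35381.

GILBARG, D. AND TRUDINGER, N. S. (2001). *Elliptic Partial Differential Equations of Second Order*. Springer, Berlin.

HAMILTON, R. S. (1993). A matrix Harnack estimate for the heat equation. *Commun. Anal. Geom.* **1**, 113–126.

HUBER, M. (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Prob. Comput.* **25**, 577–591.

KHANIN, K., KHMELEV, D. AND SOBOLEVSKII, A. (2005). A blow-up phenomenon in the Hamilton–Jacobi equation in an unbounded domain. *Contemp. Math.* **377**, 161–179. arXiv:math/0312395.

LI, P. AND YAU, S.-T. (1986). On the parabolic kernel of the Schrödinger operator. *Acta Math.* **156**, 153–201.

NEMIROVSKI, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity* **10**, 451–463.

SIRAKOV, B. AND SOUPLET, P. (2026). Sharp gradient bounds for uniformly elliptic PDE, eigenvalue asymptotics, and the Landis conjecture. Preprint, arXiv:2609.15821.

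XUN, Z. AND PRICE, E. (2026). Query lower bounds for diffusion sampling. Preprint, arXiv:2604.10857.
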